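# Limits of Safe Online Reinforcement Learning in the Linear Quadratic Regulator: How Safe Can $\sqrt T$-Regret Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schiffer and Janson showed that an unknown one-dimensional linear system can be controlled with $\tilde O(\sqrt T)$ regret against truncated linear controllers, while violating a state constraint with probability $o(1/T)$. We determine how far this failure probability $\delta$ can be lowered. We consider symmetric constraints and bounded, symmetric, strictly unimodal noise with mass $\exp(-\Theta(\log^k(1/\epsilon)))$ within $\epsilon$ of the end of its support. We prove upper and lower bounds of the same form on the minimax regret for every $\delta\in[0,1/T]$. The answer changes abruptly when $k$ crosses the golden ratio. Below it, a range that includes all polynomial edges, $O(\sqrt T)$ regret is possible with $\delta=0$. Above it, the regret is $\sqrt T+\min\{\log(1/\delta),T\}$ up to subpolynomial factors, so probability-one safety costs $T^{1-o(1)}$. The hard instances lie just past the point where the constraint begins to affect the optimal controller.

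## 1 Introduction

### 1.1 Background and Motivation

A safe learning algorithm is judged by its regret and by the probability $\delta$ that it ever violates a constraint. Regret analyses usually take $\delta$ to be polynomially small and hide $\log(1/\delta)$ in the notation. Robust adaptive control usually insists on $\delta=0$. To choose between these standards, one needs to know what a smaller $\delta$ costs.

### 1.2 Setting and Motivation

We study this question in the one-dimensional safe linear quadratic regulator (LQR) of Schiffer and Janson (2025). Their learner competes with the best truncated linear controller, which is a linear controller corrected whenever it would be unsafe. Their proof separates two regimes. With small noise the constraint hardly matters, and with large noise the corrections are frequent enough to speed up learning.

Their baseline is safe with probability one, while their learner is safe with probability $1-o(1/T)$. Closing this gap looks expensive. A learner must stay a margin $m$ inside the boundary, where $m$ is the uncertainty it can certify, and existing analyses charge order $m$ per step for this. With least squares, that accounting gives $\sqrt{T\log(1/\delta)}$. At $\delta=0$, with noise of mass $\epsilon^\alpha$ near its edge, it gives about $T^{1-1/\alpha}$. For the noise distributions studied here, neither expression gives the true tradeoff.

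### 1.3 Our Contribution

Say that the noise has *edge order* $k$ if its mass within $\epsilon$ of an endpoint is $\exp(-\Theta(\log^k(1/\epsilon)))$. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1 (Informal).** *Consider one-dimensional safe LQR with symmetric constraints and symmetric, strictly unimodal noise of edge order $k$.*

- *If $k<\varphi$, there is an algorithm that is safe with probability one and has expected regret $O(\sqrt T)$.*
- *If $k>\varphi$ and $\delta=\exp(-T^\gamma)$ with $0<\gamma<1$, the minimax regret is $T^{\max(1/2,\gamma)+o(1)}$. It is $\tilde O(\sqrt T)$ if and only if $\gamma<1/2$. At $\delta=0$ it is $T^{1-o(1)}$.*

The upper bound is uniform over the dynamics, including the transition between the two regimes. It uses a single model estimate. It rests on a new property of the baseline: relative to the best truncated linear controller, the cost of a margin $m$ is smaller than every power of $m$. The lower bound identifies the exact order of this effect.

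Our hard dynamics depend on $T$. We also give one fixed instance, satisfying the assumptions of Schiffer and Janson (2025), on which probability-one safety forces regret $T^{3/4-o(1)}$.

### 1.4 Related Work

For unconstrained LQR, Abbasi-Yadkori and Szepesvári (2011) proved $\tilde O(\sqrt T)$ regret, and Mania et al. (2019) showed that certainty equivalence has a cost quadratic in the model error. Simchowitz and Foster (2020) and Ziemann and Sandberg (2024) proved $\sqrt T$ lower bounds. We borrow their perturbation of the dynamics, which the optimal linear controller cannot detect.

Dean et al. (2019) and Li et al. (2021) studied hard constraints with a linear baseline, and the latter obtained $\tilde O(T^{2/3})$ regret. Schiffer and Janson (2024, 2025) introduced the nonlinear baselines used here. Hutchinson et al. (2026) obtained $\tilde O(\sqrt T)$ regret in higher dimensions with per-step chance constraints and a linear baseline. These works do not determine the optimal dependence on $\delta$.

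The closest lower bound is that of Saligrama (2026), who proves linear regret when safe actions can supply only a bounded amount of information. Our stopped change of measure is of the same kind as his, and as those used for bandits (Kaufmann et al., 2016). In our setting, safe actions supply information at a constant rate. The difficulty is to compare the cost of a margin with the suboptimality of the baseline when both are extremely small.

Probability-one guarantees usually come from set-membership estimation (Lorenzen et al., 2019; Lu et al., 2021). Its rate was related to the edge of the noise by Bai et al. (1998) and, for dynamical systems, by Li et al. (2024). Lemma 3(b) is a scalar version of that result. Small-ball estimates for geometrically weighted sums are also classical (see Dunker et al., 1998). We prove the versions we need.

## 2 Preliminaries

### 2.1 Dynamics and Cost

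The dynamics $\theta=(a,b)$ are unknown. Starting from $x_0=0$,
$$x_{t+1}=y_t+w_t,\qquad y_t:=ax_t+bu_t .$$
The control $u_t$ is a possibly randomized function of the history. The total cost is $qx_T^2+\sum_t(qx_t^2+ru_t^2)$ with known $q,r>0$. Sums over $t$ run over $0\le t<T$ unless stated otherwise. The noise is i.i.d. with known density $f$ and variance $\sigma^2$. We scale it to have support $[-1,1]$ and write $p(\epsilon)=\mathbb P(w\ge1-\epsilon)$.

**Assumption 1.** The density $f$ is even, vanishes outside $(-1,1)$, and is continuous and strictly decreasing on $[0,1)$. For some $k\ge1$ and $c,C>0$,
$$c\log^k(1/\epsilon)\le\log(1/p(\epsilon))\le C\log^k(1/\epsilon)\qquad(0<\epsilon\le1/2).$$

Truncated Gaussian noise, triangular noise and the densities proportional to $(1-w^2)^\alpha$, $\alpha>0$, all have $k=1$. The density $f_k(w)\propto\exp(-\log^k\frac{e}{1-w^2})$ has edge order $k$.

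We recall the unconstrained solution. Its closed-loop slope $\rho=\rho(\theta)$ is the root in $(0,1)$ of
$$\rho+1/\rho=(1+a^2+b^2q/r)/a. \tag{1}$$
Its gain is $F=(a-\rho)/b$, and $P=(q+rF^2)/(1-\rho^2)$ satisfies $rF=bP\rho$. Define the *correction*
$$h_t:=\rho x_t-y_t=-b(u_t+Fx_t).$$
With $S=P+r/b^2$, completing the square gives $qx_t^2+ru_t^2+Py_t^2=Px_t^2+Sh_t^2$. Hence any controller with uniformly bounded states and controls satisfies
$$\mathbb E[\text{total cost}]=TP\sigma^2+S\,\mathbb E\sum_th_t^2+O(1). \tag{2}$$

### 2.2 Safety Constraints

Fix $D>0$ and let $X=D+1$. A control is *safe for $\theta$* if $|ax_t+bu_t|\le D$. Equivalently, $|x_{t+1}|\le X$ for every possible value of the noise.

### 2.3 Baseline Class

Let $\operatorname{clip}_d$ denote projection onto $[-d,d]$. The truncated linear controllers for $\theta$ are those that produce
$$y_t=\operatorname{clip}_D(\kappa x_t),\qquad\kappa\in[0,1].$$
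This is the class of Schiffer and Janson (2025), with $\kappa=a-bK$. The regret $\mathrm{Reg}$ is the algorithm's total cost minus the smallest expected total cost in this class.

The *overshoot* is $\upsilon(\theta)=\rho X-D$. If $\upsilon\le0$, the optimal unconstrained controller is never truncated. We call $\theta$ *critical* if $\upsilon(\theta)=0$.

### 2.4 Initial Uncertainty

**Assumption 2.** The dynamics lie in a known rectangle $\Theta=[\underline a,\bar a]\times[\underline b,\bar b]\subset(0,\infty)^2$. A known $K_0$ satisfies $|a-bK_0|X<D$ for all $\theta\in\Theta$.

This provides an initial controller with a constant safety margin. The next assumption is used only for the lower bound.

**Assumption 3.** The interior of $\Theta$ contains a critical point $\theta_c$. Also $k>1$, and $\log f$ is twice continuously differentiable on $(-1,1)$ with $|(\log f)''(w)|\le C(1-|w|)^{-3}$.

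For example, all three assumptions hold with $f=f_k$ for $k>1$, $D=q=K_0=1$, $r=2$, $\Theta=[0.9,1.1]^2$ and $\theta_c=(1,1)$.

### 2.5 Problem Statement

An algorithm is *$\delta$-safe* if, under every $\theta\in\Theta$, all $T$ of its controls are safe with probability at least $1-\delta$.

**Problem 1.** For $\delta\in[0,1/T]$, determine
$$\mathcal R_T(\delta):=\inf_{\delta\text{-safe algorithms}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta[\mathrm{Reg}].$$

## 3 Theoretical Results

Let $L=\log(1/\delta)\in[\log T,\infty]$ and $\log_+=\max(\log,0)$. For $A>0$, define
$$\Phi_T(\delta;A)=\sqrt T+\min\left\{L\exp\!\Big(A\log_+^{\frac k{k+1}}\frac TL\Big),\ \ T\exp\!\Big(-\frac1A\log^{\frac{k+1}{k^2}}T\Big)\right\}.$$
The first term of the minimum is infinite when $\delta=0$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$ such that the following hold for all large $T$ and all $\delta\in[0,1/T]$.*

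*(a) $\mathcal R_T(\delta)\le C\,\Phi_T(\delta;C)$. The algorithm attaining this also has $\mathrm{Reg}\le C\,\Phi_T(\delta;C)+C\sqrt T\log T$ with probability $1-O(T^{-2})$.*

*(b) If Assumption 3 also holds, then $\mathcal R_T(\delta)\ge c\,\Phi_T(\delta;c)$. The same lower bound applies to any $R\ge0$ for which some $\delta$-safe algorithm has $\sup_\theta\mathbb P_\theta(\mathrm{Reg}>R)\le1/T$.*

The exponent $(k+1)/k^2$ exceeds one exactly when $k<\varphi$. The second term of the minimum therefore tends to zero for $k<\varphi$ and is $T^{1-o(1)}$ for $k>\varphi$. This gives Theorem 1. For $k>\varphi$, the largest $\log(1/\delta)$ compatible with $\tilde O(\sqrt T)$ regret is
$$\sqrt T\exp\big(-\Theta(\log^{k/(k+1)}T)\big).$$

With a still thinner edge, a single fixed system is hard.

**Theorem 3.** *Let $f(w)\propto\exp(-1/(1-w^2))$ on $(-1,1)$. Let $\theta_c$ be a critical point in the interior of $\Theta$, so that $\rho=D/(D+1)$, and suppose that $\chi:=\rho/(1-\sqrt\rho)^2<1$. Then every $0$-safe algorithm has $\mathbb E_{\theta_c}[\mathrm{Reg}]\ge T^{1-\chi-o(1)}$.*

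Take $D=1/8$, $q=64$, $r=9$, $\theta_c=(1,1)$, $\Theta=[0.95,1.05]^2$ and $K_0=1$. Then Assumption 2 holds and the lower bound is $T^{3/4-o(1)}$, although the optimal unconstrained controller is safe.

The algorithm behind Theorem 2(a) explores once and then solves the estimated problem with a tightened boundary $d<D$. The next lemma constructs that solution through its first-order conditions. In both lemmas, $\rho$ ranges over $\rho(\Theta)$ and $d$ over $[D/2,D]$.

**Lemma 1.** *There is an odd, nondecreasing, $\rho$-Lipschitz map $\pi=\pi_{\rho,d}:[-X,X]\to[-d,d]$, continuous in $(\rho,d)$ in the supremum norm, for which the functions*
$$\bar h(x)=\rho x-\pi(x),\qquad\psi(y)=\rho\,\mathbb E\,\bar h(y+w),\qquad\mu(x)=\bar h(x)-\psi(\pi(x))$$
*satisfy*
$$\mu(x)\pi(x)\ge0,\qquad\mu(x)=0\ \text{ whenever }|\pi(x)|<d. \tag{3}$$
*If $\rho(d+1)\le d$, then $\bar h=0$ on $[-d-1,d+1]$.*

Let $\nu$ be the stationary law of $\bar x_{t+1}=\pi(\bar x_t)+w_t$, and put
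$$\lambda=\mathbb E_\nu|\bar h(x)|,\qquad G=\min_{\kappa\in[0,1]}\mathbb E_\nu\big(\operatorname{clip}_d(\kappa x)-\pi(x)\big)^2 .$$
Up to constants, a margin $m$ costs at most $m\lambda$ per step, while $\pi$ gains at least $G$ over the baseline. The gain pays for almost all of the cost.

**Lemma 2.** *Under Assumption 1, uniformly in $\rho$, $d$ and $m\in(0,1/2]$,*
$$m\lambda-G\le C\exp\big(-c\log^{(k+1)/k}(1/m)\big).$$

Lemmas 1 and 2 are proved in Appendices B and C, Theorem 2 in Appendices D and E, and Theorem 3 in Appendix F.

## 4 Proof Sketch of Theorem 2

Choose $\omega>0$ with $|a-bK_0|X+b\omega\le D$ on $\Theta$. Let $Z=X+(D+\bar aX)/\underline b$, and let $c_1,C_1$ be the constants of Lemma 3 in Appendix D.

> **Algorithm 1.** Inputs: exploration length $N$, radius $m\le D/(2Z)$, and $\delta$.
>
> 1. For $t<\min(N,T)$, play $u_t=-K_0x_t+\omega\xi_t$ with independent uniform signs $\xi_t$.
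> 2. Form $\Theta_N=\{(a',b')\in\Theta:|x_{t+1}-a'x_t-b'u_t|\le1\text{ for all }t<N\}$. Let $\hat\theta=(\hat a,\hat b)$ be the Euclidean projection onto $\Theta_N$ of $(\tilde a,\tilde b)$, where
> $$\tilde b=\frac1{\omega N}\sum_{t<N}\xi_tx_{t+1},\qquad\tilde a=K_0\tilde b+\frac{\sum_{t<N}x_tx_{t+1}}{\sum_{t<N}x_t^2}.$$
> 3. If $\operatorname{diam}\Theta_N>m$ and $C_1e^{-c_1Nm^2}>\delta$, play $-K_0x_t$ from now on.
> 4. Otherwise *commit* to $\pi=\pi_{\rho(\hat\theta),\,D-Zm}$. Play $u_t=(\pi(x_t)-\hat ax_t)/\hat b$ if $|x_t|\le X$, and $-K_0x_t$ if not.

**Algorithm 1 Intuition.** If the overshoot is a negative constant, a small margin costs nothing. If it is a positive constant, $\pi$ beats the baseline by a constant per step, which pays for a small margin. The remaining case is a small overshoot $\upsilon=e^{-\beta}$. Two time scales decide this case.

**Time to reach the boundary.** Truncation requires a run of order $\beta$ noise values very close to the edge. Each has probability $\exp(-\Theta(\beta^k))$. The boundary is therefore reached once in every $\exp(\Theta(\beta^{k+1}))$ steps.

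**Time to certify a free margin.** A truncated linear controller does not anticipate truncation. Anticipation saves only a fraction $\exp(-\Theta(\beta^k))$ of the cost of the constraint, because truncation at the next step is unlikely from every state. This saving pays for a margin $m=\exp(-\Theta(\beta^k))$. Certifying that margin with probability one requires a noise value within $m$ of the edge, which takes $\exp(\Theta(\beta^{k^2}))$ steps.

If $k^2<k+1$, the certificate arrives before it is needed. If $k^2>k+1$, the learner pays for its margin long before the certificate arrives. When $\delta>0$, it can instead obtain a statistical certificate from about $L/m^2$ samples. This gives the other term in $\Phi_T$.

## 5 Discussion

The lower bounds hold against any baseline containing the truncated linear controllers. The upper bound is specific to that baseline, since it uses the baseline's suboptimality to pay for the margin. Its proof needs strict unimodality, and we make no claim for densities with flat stretches. We have also treated only symmetric constraints and noise.

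The two bounds in Theorem 2 have different constants inside the exponentials. This affects the power of $T$ only at $k=\varphi$, where the exact exponent remains open. We do not prove an upper bound matching Theorem 3.

## A Notation

Positive constants $c,C$ may change from line to line. They depend only on $f,q,r,D,\Theta,K_0$ and $\theta_c$. The horizon $T$ is always sufficiently large. The set $\rho(\Theta)$ is a compact subinterval of $(0,1)$, and $\rho$ and $F$ are Lipschitz on $\Theta$. We use three elementary facts.

**Noise.** By unimodality, every subinterval of $[-1,1]$ of length $\epsilon$ has probability at least $p(\epsilon)$. For small $\epsilon$, rescaling $\epsilon$ by a constant changes only the constants in Assumption 1.

**Stationary chains.** Let $\pi:[-X,X]\to[-D,D]$ be $\rho$-Lipschitz. The chain $x_{t+1}=\pi(x_t)+w_t$ has the stationary version $x_t=w_{t-1}+\pi(w_{t-2}+\pi(\cdots))$. This limit is uniform, so it is continuous in $\pi$ and in the noise sequence. The stationary law has a density, and its support is an interval.

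**Differences.** Summing $(\rho\Delta_{t-1}-\Delta_t)^2\ge(1-\rho)\Delta_t^2-\rho(1-\rho)\Delta_{t-1}^2$ shows that every real sequence satisfies
$$\sum_t(\rho\Delta_{t-1}-\Delta_t)^2\ge(1-\rho)^2\sum_t\Delta_t^2-\Delta_{-1}^2. \tag{4}$$

## B Proof of Lemma 1

Let $\mathcal H$ be the set of continuous, odd, nondecreasing functions on $[-X,X]$. It is complete in the supremum norm. For $v\in\mathcal H$, the function $\psi_v(y)=\rho\,\mathbb Ev(y+w)$ is continuous, odd and nondecreasing on $[-D,D]$. Define
$$\pi_v(x)=\arg\min_{|y|\le d}\Big\{\tfrac12(\rho x-y)^2+\int_0^y\psi_v\Big\}.$$
The minimizer $y$ is characterized by $(\rho x-y-\psi_v(y))(y'-y)\le0$ for all $|y'|\le d$. Adding these inequalities for $y_i=\pi_{v_i}(x_i)$, $i=1,2$, gives
$$(y_1-y_2)^2+\big(\psi_{v_1}(y_1)-\psi_{v_2}(y_2)\big)(y_1-y_2)\le\rho(x_1-x_2)(y_1-y_2).$$
Taking $v_1=v_2$ shows that the odd map $\pi_v$ is nondecreasing and $\rho$-Lipschitz. Taking $x_1=x_2$ shows that $\|\pi_{v_1}-\pi_{v_2}\|_\infty\le\rho\|v_1-v_2\|_\infty$.

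Thus $v\mapsto(x\mapsto\rho x-\pi_v(x))$ is a $\rho$-contraction of $\mathcal H$. It depends continuously on $(\rho,d)$, and hence so does its fixed point $\bar h$. Put $\pi=\pi_{\bar h}$. The characterization of the minimizer gives (3).

If $\rho(d+1)\le d$, the contraction preserves the closed set of functions vanishing on $[-d-1,d+1]$. Indeed, for such $v$ we have $\psi_v=0$ on $[-d,d]$, so $\pi_v(x)=\operatorname{clip}_d(\rho x)$. This proves the last claim. ∎

## C Proof of Lemma 2

In this appendix, $\upsilon=\rho(d+1)-d$. If $\upsilon\le0$, then $\lambda=0$ and there is nothing to prove. Assume $\upsilon>0$.

Let $\bar x_t$ be stationary, $\bar y_t=\pi(\bar x_t)$, and $s=\mathbb P(|\bar y_t|=d)$. Stationarity gives $\mathbb E|\psi(\bar y_t)|\le\rho\lambda$. Since $\bar h=\mu+\psi\circ\pi$ and $\mu$ is bounded, (3) yields
$$\mathbb E_\nu|\mu|\le2\lambda,\qquad\lambda\le\frac{\mathbb E_\nu|\mu|}{1-\rho}\le Cs. \tag{5}$$
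In Steps 1 and 2, $\upsilon\le\upsilon_0$ for a sufficiently small constant $\upsilon_0$.

**Step 1: the boundary is rarely reached.** Suppose $\bar y_t\ge d-\eta>0$. Then $\bar x_t>0$ and $\rho\bar x_t\ge\bar y_t$, so
$$(d-\bar y_{t-1})+(1-w_{t-1})=d+1-\bar x_t\le(\upsilon+\eta)/\rho .$$
Both terms on the left are nonnegative. Put $\eta_0=0$ and $\eta_j=(\upsilon+\eta_{j-1})/\rho\le\upsilon\rho^{-j}/(1-\rho)$. For $j\le J:=\lfloor c\log(1/\upsilon)\rfloor$ we have $\eta_j\le\sqrt\upsilon<d$. By induction, $\bar y_t=d$ forces $w_{t-j}\ge1-\sqrt\upsilon$ for $1\le j\le J$. Therefore
$$\lambda\le Cs\le Cp(\sqrt\upsilon)^J\le C\exp\big(-c\log^{k+1}(1/\upsilon)\big). \tag{6}$$

**Step 2: the gain is not much smaller than $\lambda$.** Let
$$\zeta=\rho\,\frac\upsilon4\,p(\upsilon/4),\qquad I=\{x:d-\upsilon/4\le\rho x\le d\}.$$
Given $\bar y_{t-1}=d$, we have $\bar x_t\in I$ exactly when $1-w_{t-1}\in[\upsilon/\rho,5\upsilon/(4\rho)]$. Hence $\nu(I)\ge(s/2)\,p(\upsilon/4)$.

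We claim that $\bar h\ge\zeta$ on $I$. This is clear at points where $\bar h(x)\ge\upsilon/4$. At the other points of $I$, $y:=\pi(x)\ge d-\upsilon/2>0$, and (3) gives
$$\bar h(x)\ge\psi(y)=\rho\int_0^X\bar h(z)\,[f(z-y)-f(z+y)]\,dz .$$
The integrand is nonnegative. For $z\in[y+1-\upsilon/4,\,y+1]$, we have $f(z+y)=0$ and $\bar h(z)\ge\rho z-d\ge\upsilon/4$. This interval contributes at least $\zeta$, proving the claim.

Fix $\kappa\in[0,1]$ and let $e(x)=\operatorname{clip}_d(\kappa x)-\pi(x)$.

- Suppose $|\kappa-\rho|\le\zeta/(2X)$. On $I$ we have $\operatorname{clip}_d(\rho x)=\rho x$, so $|e|\ge\zeta/2$. Thus $\mathbb E_\nu e^2\ge c\,s\,p(\upsilon/4)\zeta^2$.
- Suppose $|\kappa-\rho|>\zeta/(2X)$. Let $c_0=\min(1,D)$ and $B=\{c_0/4\le|x|\le d\}$. For every $|y|\le d$, the set $B\cap[y-1,y+1]$ contains an interval of length $c_0/4$. Hence $\nu(B)\ge c$. On $B$ we have $e(x)=(\kappa-\rho)x+\bar h(x)$, so $\mathbb E_\nu|e|\ge c\zeta-\lambda$. Since $\zeta\ge\exp(-C\log^k(1/\upsilon))$, (6) shows that $\lambda/\zeta\to0$ as $\upsilon\to0$. Thus $\mathbb E_\nu e^2\ge c\zeta^2$.

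Combining these cases with (5),
$$G\ge\lambda\exp\big(-C\log^k(1/\upsilon)\big). \tag{7}$$

**Step 3: $G\ge c$ when $\upsilon\ge\upsilon_0$.** Since $G$ is continuous in $(\rho,d)$, compactness reduces this to showing that $G>0$ whenever $\upsilon>0$.

The support of $\nu$ is $[-y^*-1,y^*+1]$, where $y^*=\pi(y^*+1)\le d$. If $s=0$, then (5) gives $\bar h=0$ on this support. This would give $y^*=\rho/(1-\rho)>d$, which is impossible. Hence $s>0$ and $y^*=d$.

Suppose $G=0$, so that $\pi(x)=\operatorname{clip}_d(\kappa x)$ on $[-d-1,d+1]$ for some $\kappa\in[0,1]$. Since $s>0$ and $\nu$ has a density, $d/\kappa<d+1$. Applying (3) at $x=y/\kappa$ gives $\psi(y)=(\rho/\kappa-1)y$ for $|y|<d$. On the other hand, the definition of $\psi$ gives
$$\psi'(y)=\rho(\rho-\kappa)+\rho\kappa\,\mathbb P(|y+w|>d/\kappa).$$
The last probability is absolutely continuous in $y$, with derivative $f(d/\kappa-y)-f(d/\kappa+y)$ almost everywhere. For $y$ just below $d$ we have $0<d/\kappa-y<1$, so strict unimodality makes this derivative positive. This contradicts the linearity of $\psi$.

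**Conclusion.** By enlarging $C$, we may assume that $m$ is below a small constant. If $m\lambda>G$, Step 3 then forces $\upsilon<\upsilon_0$, and (7) gives $\log(1/\upsilon)\ge c\log^{1/k}(1/m)$. Substituting this in (6) proves the lemma. ∎

## D Proof of Theorem 2(a)

### D.1 Estimation

Exploration is safe by the choice of $\omega$. The set $\Theta_N$ is compact and convex, and it contains $\theta$.

**Lemma 3.** *For all sufficiently large $N$:*

*(a) $\mathbb P(\|\hat\theta-\theta\|>\eta)\le C_1e^{-c_1N\eta^2}$ for every $\eta>0$.*

*(b) $\mathbb P(\operatorname{diam}\Theta_N>m)\le Ce^{-cNp(cm)}$ for $0<m\le1$.*

*Proof.* Put $\kappa_0=a-bK_0$, so that $x_{t+1}=\kappa_0x_t+b\omega\xi_t+w_t$ and $|\kappa_0|<D/X$.

(a) We have
$$\tilde b-b=\frac{\sum_{t<N}\xi_t(\kappa_0x_t+w_t)}{\omega N},\qquad\tilde a-K_0\tilde b-\kappa_0=\frac{\sum_{t<N}x_t(b\omega\xi_t+w_t)}{\sum_{t<N}x_t^2}.$$
Both numerators are martingales with bounded increments. Each $x_t^2$ with $t\ge1$ has conditional mean at least $\sigma^2$. By Azuma's inequality, the second denominator is at least $\sigma^2N/2$ except with probability $Ce^{-cN}$. Applying the same inequality to the numerators gives the bound for $(\tilde a,\tilde b)$ when $\eta\le\operatorname{diam}\Theta$. Projection does not increase the error, and larger errors of $\hat\theta$ are impossible.

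(b) Choose $j\ge1$ with $(D/X)^jX\le1/4$. Given the history through $x_{t-j}$, the state $x_t$ is the sum of $\kappa_0^jx_{t-j}$, $w_{t-1}$, and a symmetric variable independent of $w_{t-1}$. So for each pair of signs $(s_1,s_2)$, the event
$$\{s_1x_t\ge1/4,\ \xi_t=s_2,\ w_t\le-1+\epsilon\}$$
has conditional probability at least $p(1/2)p(\epsilon)/4$. Using times spaced $j+1$ apart, all four events occur before time $N$ except with probability $Ce^{-cNp(\epsilon)}$.

For $\theta'\in\Theta_N$, write $(a'-a)x_t+(b'-b)u_t=\alpha_1x_t+\alpha_2\xi_t$, where $\alpha_1=a'-a-K_0(b'-b)$ and $\alpha_2=\omega(b'-b)$. Membership in $\Theta_N$ gives $\alpha_1x_t+\alpha_2\xi_t\le1+w_t$. The event with matching signs gives $|\alpha_1|/4+|\alpha_2|\le\epsilon$. Hence $\|\theta'-\theta\|\le C\epsilon$. Take $\epsilon=cm$. ∎

### D.2 Safety and Regret

Let $\sqrt T\le N<T$ and $m\le m_0$, where $m_0\le D/(2Z)$ is a small constant. Write $\epsilon=\|\hat\theta-\theta\|$. Let $\mathcal G$ be the event that the algorithm commits and $\epsilon\le m$.

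**Safety.** After commitment, $|x_t|\le X$ implies $\|(x_t,u_t)\|\le Z$, and hence
$$|y_t-\pi(x_t)|\le Z\epsilon. \tag{8}$$
Since $|\pi|\le D-Zm$, all controls are safe on $\mathcal G$. They are also safe if the algorithm does not commit. If $\operatorname{diam}\Theta_N\le m$, then $\epsilon\le m$ with certainty. If $C_1e^{-c_1Nm^2}\le\delta$, then $\mathbb P(\epsilon>m)\le\delta$. The algorithm is therefore $\delta$-safe.

When $|x_t|>X$, the control $-K_0x_t$ gives $|x_{t+1}|\le|x_t|$. States and controls are thus bounded on every trajectory, and (2) applies.

**Cost of the algorithm.** Condition on exploration data in $\mathcal G$. Let $\hat\rho=\rho(\hat\theta)$ and $d=D-Zm$. The symbols $\pi,\bar h,\psi,\mu,\nu,\lambda,G$ now refer to $(\hat\rho,d)$. Put $\bar g=\mathbb E_\nu\bar h^2$, and note that $|\hat\rho-\rho|\le C\epsilon$.

From time $N$, run a stationary chain $\bar x_t$ with the same noise as the algorithm. Contraction and (8) give $|x_t-\bar x_t|\le C\epsilon+C\hat\rho^{\,t-N}$. A bound of the same form holds for $|h_t-\bar h(\bar x_t)|$. Thus, conditionally,
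$$\mathbb E\sum_th_t^2\le CN+T(\bar g+C\epsilon\lambda+C\epsilon^2). \tag{9}$$

**Cost of the baseline.** Now let $x_t,y_t,h_t$ belong to the truncated linear controller with slope $\kappa$. Run a stationary chain $\bar x_t$ with the same noise from time $0$. Write $\bar y_t=\pi(\bar x_t)$, $\bar h_t=\bar h(\bar x_t)$, $\Delta_t=y_t-\bar y_t$ and $\Delta_{-1}=-\bar x_0$. Then $x_t-\bar x_t=\Delta_{t-1}$ and
$$h_t-\bar h_t=(\rho-\hat\rho)x_t+\hat\rho\Delta_{t-1}-\Delta_t .$$
We bound the last two terms of $h_t^2=\bar h_t^2+2\bar h_t(h_t-\bar h_t)+(h_t-\bar h_t)^2$.

For the cross term, shift the index and use that $\hat\rho\,\bar h_{t+1}$ has conditional mean $\psi(\bar y_t)$ given the past:
$$\mathbb E\sum_t\bar h_t(\hat\rho\Delta_{t-1}-\Delta_t)=-\mathbb E\sum_t\mu(\bar x_t)\Delta_t+O(1).$$
By (3) and $|y_t|\le D$, we have $-\mu(\bar x_t)\Delta_t\ge-Zm|\mu(\bar x_t)|$. Using (5) and $\epsilon\le m$,
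$$\mathbb E\sum_t\bar h_t(h_t-\bar h_t)\ge-CTm\lambda-C .$$

For the square term, observe that
$$|\operatorname{clip}_d(\kappa\bar x_t)-\bar y_t|\le|\operatorname{clip}_D(\kappa\bar x_t)-\bar y_t|\le|\Delta_{t-1}|+|\Delta_t| .$$
Hence $TG\le4\,\mathbb E\sum_t\Delta_t^2+C$. By (4), $\mathbb E\sum_t(h_t-\bar h_t)^2\ge cTG-CT\epsilon^2-C$. Altogether, for every $\kappa\in[0,1]$,
$$\mathbb E\sum_th_t^2\ge T(\bar g-Cm\lambda+cG-C\epsilon^2)-C. \tag{10}$$

Subtract (10) from (9), and apply Lemma 2 with a constant multiple of $m$. On $\mathcal G$, the conditional expected regret is at most
$$CN+CT\epsilon^2+CT\exp\big(-c\log^{(k+1)/k}(1/m)\big). \tag{11}$$
Lemma 3(a) gives $T\,\mathbb E\epsilon^2\le CT/N\le CN$. Therefore
$$\mathbb E[\mathrm{Reg}]\le CN+CT\exp\big(-c\log^{(k+1)/k}(1/m)\big)+CT\,\mathbb P(\mathcal G^c). \tag{12}$$

### D.3 Choice of Parameters

For the first term of the minimum in $\Phi_T$, take
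$$m=m_0\exp\big(-A\log_+^{k/(k+1)}(T/L)\big),\qquad N=\lceil\sqrt T+AL/m^2\rceil,$$
where $A$ is a large constant. If $N\ge T$, the algorithm only explores, so it is safe and has regret at most $CN$. Otherwise $C_1e^{-c_1Nm^2}\le\delta^2$. The algorithm then always commits, and $\mathbb P(\mathcal G^c)\le T^{-2}$. The middle term of (12) is at most $CL$.

For the second term, run the algorithm with failure probability $0$, $N=\lceil\sqrt T\rceil$ and $m=\exp(-\alpha\log^{1/k}T)$. For a small constant $\alpha$, we have $p(cm)\ge T^{-1/4}$. Lemma 3(b) then gives $\mathbb P(\mathcal G^c)\le T^{-2}$. The middle term of (12) is at most $CT\exp(-c\log^{(k+1)/k^2}T)$.

The better of the two choices proves the bound in expectation.

For the high-probability bound, note that on $\mathcal G$ the closed-loop map after commitment is Lipschitz with constant $\hat\rho+Cm$. This is bounded away from one if $m_0$ is small. Changing one noise value after time $N$ therefore changes the total cost by at most $C$. By McDiarmid's inequality, the regret exceeds (11) by more than $C\sqrt{T\log T}$ with conditional probability at most $T^{-2}$. Lemma 3(a) also gives $T\epsilon^2\le C\sqrt T\log T$ with probability at least $1-T^{-2}$. ∎

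## E Proof of Theorem 2(b)

Fix a $\delta$-safe algorithm and $\theta$ in a small neighborhood of $\theta_c$. Let $\tau_0$ be the first time its control is unsafe for $\theta$, with $\tau_0=T$ if there is none. Define the *repaired* trajectory by using $u_t=-ax_t/b$ from time $\tau_0$ on. It always satisfies $|y_t|\le D$. Let $H=H(\theta)=\mathbb E_\theta\sum_th_t^2$ for this trajectory.

Let $x_t^0,y_t^0,h_t^0$ belong to the truncated linear controller with $\kappa=\rho$, driven by the same noise. Put $H_0=\mathbb E\sum_t(h_t^0)^2$. The repaired regret is bounded in absolute value by $CT$, and a repair occurs with probability at most $1/T$. So (2) gives
$$\mathbb E_\theta\big[\mathrm{Reg}\,\mathbf 1\{\tau_0=T\}\big]\ge S(H-H_0)-C. \tag{13}$$
The left side is at most $\mathbb E_\theta[\mathrm{Reg}]+C$. For $R\ge0$, it is also at most $R+CT\,\mathbb P_\theta(\mathrm{Reg}>R)$. Both assertions of Theorem 2(b) therefore follow from a lower bound on $\sup_\theta(H-H_0)$.

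### E.1 Change of Measure

For small $m>0$, let $\theta'=(a-mbF,\,(1-m)b)\in\Theta$. Then
$$a'x_t+b'u_t=y_t+mh_t. \tag{14}$$
The *stopped record* consists of the states and controls through time $\tau_0$. Under both dynamics, $\tau_0$ is defined using $\theta$. Let $\mathbb P'$ be the law of this record under $\theta'$. Let $\mathbb Q$ be its law under $\theta$, conditioned on the event that $|w_t|\le1-4Xm$ for all $t<T$.

**Lemma 4.** *If $p(4Xm)\le T^{-2}$, the conditioning event has probability at least $1-2/T$, and $\mathrm{KL}(\mathbb Q\|\mathbb P')\le4/T+Cm^2H$.*

*Proof.* The first claim is a union bound. Under the conditioning, the noise is i.i.d. with density $\tilde f$, the normalized restriction of $f$ to $|w|\le1-4Xm$. Before $\tau_0$, the shift $z=mh_t$ in (14) satisfies $|z|\le2Xm\le(1-|w|)/2$ for every such $w$. Taylor's theorem and Assumption 3 give
$$\log f(w)-\log f(w-z)\le z(\log f)'(w)+Cz^2(1-|w|)^{-3}.$$
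The first term has mean zero under $\tilde f$, by symmetry. Also $\mathbb E(1-|w|)^{-3}<\infty$, since $k>1$. Consequently
$$\mathrm{KL}\big(\tilde f\,\|\,f(\cdot-z)\big)\le4p(4Xm)+Cz^2 .$$
The conditional laws of the controls are the same under $\mathbb Q$ and $\mathbb P'$. The chain rule and $\mathbb E_{\mathbb Q}\sum_{t<\tau_0}h_t^2\le2H$ finish the proof. ∎

### E.2 The Cost of a Margin

Suppose $\upsilon=\upsilon(\theta)>0$ is small. Let $g$ be the stationary mean of $(h_t^0)^2$. It is continuous in $\rho$ and at most $\upsilon^2$.

**Lemma 5.** *We have $g\ge\exp(-C\log^{k+1}(1/\upsilon))$. If $\tau\le T$ and each event $\{t<\tau\}$ is determined before $w_t$ is drawn, then*
$$\Big|\mathbb E\sum_{t<\tau}(h_t^0)^2-g\,\mathbb E\tau\Big|\le C .$$
*In particular, $|H_0-Tg|\le C$.*

*Proof.* Put $z_t=D-y_t^0\in[0,2D]$. Then
$$\rho x_t^0-D=\upsilon-\rho z_{t-1}-\rho(1-w_{t-1}).$$
If $w_{t-1}\ge1-\upsilon/4$, it follows that $z_t\le\rho z_{t-1}$. After $J=\lceil C\log(1/\upsilon)\rceil$ such steps, $z_t\le\upsilon/4$. One more such step gives a correction of at least $\upsilon/2$. Hence $g\ge(\upsilon/2)^2p(\upsilon/4)^{J+1}$, which is the first claim.

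Let $\ell(x)=(\rho x-\operatorname{clip}_D(\rho x))^2-g$ and $U(x)=\sum_{j\ge0}\mathbb E[\ell(x_j^0)\mid x_0^0=x]$. The function $\ell$ is Lipschitz on $[-X,X]$ and has stationary mean zero. Contraction therefore gives $|U|\le C$. Since $\ell(x_t^0)=U(x_t^0)-\mathbb E[U(x_{t+1}^0)\mid x_t^0]$, we obtain $\mathbb E\sum_{t<\tau}\ell(x_t^0)=U(0)-\mathbb EU(x_\tau^0)$. ∎

**Proposition 4.** *There is $c_2>0$ such that, if $m\le c_2$ and*
$$p(\upsilon/\rho)\le c_2m,\qquad p(4Xm)\le T^{-2},\qquad m^2Tg\le c_2L, \tag{15}$$
*then $H-H_0\ge mTg/2-C$.*

*Proof.* If $H\ge2Tg$, this follows from Lemma 5. Assume $H<2Tg$.

Let $\tau\le\tau_0$ be the first time the control is unsafe for $\theta$ or for $\theta'$, with $\tau=T$ if there is none. The event $\mathcal E=\{\tau<\tau_0\}$ is determined by the stopped record, and $\mathbb P'(\mathcal E)\le\delta$. If $\delta>0$, data processing and Lemma 4 give
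$$\mathbb Q(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P')+\log2}{L}\le Cc_2+\frac{C}{\log T}\le\frac14 .$$
If $\delta=0$, finiteness of the divergence gives $\mathbb Q(\mathcal E)=0$. In both cases, $\mathbb P_\theta(\tau=T)\ge3/4-3/T\ge1/2$.

Now compare the repaired trajectory with the truncated one. Put $\Delta_t=y_t-y_t^0$, $\Delta_{-1}=0$, and
$$v_t=h_t-h_t^0=\rho\Delta_{t-1}-\Delta_t,\qquad V=\mathbb E\sum_tv_t^2 .$$
Then
$$H-H_0=V+2\rho\,\mathbb E\sum_th_t^0\Delta_{t-1}-2\,\mathbb E\sum_th_t^0\Delta_t. \tag{16}$$

The middle term measures what the algorithm can gain by anticipating truncation. We have $h_0^0=0$. For $t\ge1$, a nonzero $h_t^0$ requires $|w_{t-1}|>1-\upsilon/\rho$. This event has probability $\eta:=2p(\upsilon/\rho)$ and is independent of $\Delta_{t-1}$. By Cauchy–Schwarz and (4),
$$\Big|\mathbb E\sum_th_t^0\Delta_{t-1}\Big|\le\sqrt{H_0}\,\Big(\eta\,\mathbb E\sum_t\Delta_t^2\Big)^{1/2}\le C\sqrt{\eta H_0V}.$$

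The last term of (16) measures the cost of the margin. Since $h_t^0y_t^0=D|h_t^0|$ and $|y_t|\le D$, we always have $-h_t^0\Delta_t\ge0$. For $t<\tau$, (14) also gives $|y_t+mh_t|\le D$, so
$$-h_t^0\Delta_t\ge mh_t^0h_t=m(h_t^0)^2+mh_t^0v_t .$$
By Lemma 5 and $\mathbb E\tau\ge T/2$,
$$-2\,\mathbb E\sum_th_t^0\Delta_t\ge mTg-2m\sqrt{H_0V}-C .$$
Substitute both bounds into (16) and minimize over $V\ge0$:
$$H-H_0\ge mTg-C(\eta+m^2)H_0-C .$$
Since $\eta+m^2\le3c_2m$ and $H_0\le Tg+C$, a small enough $c_2$ gives the result. ∎

### E.3 Choice of the Hard Dynamics

By (1), $\rho$ is continuous and strictly decreasing in $b$. Varying $b$ near $\theta_c$ therefore realizes every small overshoot of either sign. Take
$$\upsilon=e^{-\beta},\qquad m=\exp(-c_3\beta^k),\qquad\beta\ge\beta_1:=A\log^{1/k^2}T .$$
For a small constant $c_3$, Assumption 1 gives the first condition of (15). For a large constant $A$, it then gives the second. Lemma 5 shows that
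$$mg\ge m^2g\ge\exp(-C\beta^{k+1}). \tag{17}$$

Suppose the third condition of (15) holds at $\beta=\beta_1$, as it does when $\delta=0$. Then Proposition 4 gives
$$H-H_0\ge\tfrac12T\exp\big(-C\log^{(k+1)/k^2}T\big)-C .$$

Suppose it fails at $\beta_1$. The quantity $m^2Tg$ is continuous in $\beta$ and tends to zero, so some $\beta>\beta_1$ satisfies $m^2Tg=c_2L$. By (17), $\log_+(T/L)\le C\beta^{k+1}$. Proposition 4 now gives
$$H-H_0\ge\frac{c_2L}{2m}-C\ge cL\exp\big(c\log_+^{k/(k+1)}(T/L)\big)-C .$$
In either case, we obtain the minimum in $\Phi_T(\delta;c)$, up to a constant factor and an additive constant.

### E.4 The $\sqrt T$ Term

This is the usual two-point argument, adapted to bounded noise. Fix $\theta$ near $\theta_c$ with $\upsilon(\theta)<0$, and take $m=T^{-1/4}$. Then $H_0=0$ at both $\theta$ and $\theta'$. Lemma 4 applies because $k>1$.

The relation $rF=bP\rho$ says that $F$ is a root of
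$$W_\theta(K)=rK\big(1-(a-bK)^2\big)-b(a-bK)(q+rK^2).$$
Since $a'-b'F=\rho$, we have $W_{\theta'}(F)=mb\rho(q+rF^2)$. The gain $F'$ of $\theta'$ is a root of $W_{\theta'}$, which is uniformly Lipschitz on bounded sets. Hence $|F'-F|\ge cm$.

Suppose $H(\theta)\le\alpha\sqrt T$ for a small constant $\alpha$. By Markov's and Azuma's inequalities, the event
$$\mathcal A=\Big\{\tau_0=T,\ \ \sum_th_t^2\le4\alpha\sqrt T,\ \ \sum_tx_t^2\ge\sigma^2T/2\Big\}$$
has probability at least $3/4-o(1)$ under $\theta$. Lemma 4 and Pinsker's inequality give $\mathbb P'(\mathcal A)\ge1/2$. On $\mathcal A$,
$$\sum_t(u_t+F'x_t)^2\ge\tfrac12(F'-F)^2\sum_tx_t^2-b^{-2}\sum_th_t^2\ge c\sqrt T .$$
Under $\theta'$, the algorithm is safe with probability at least $1-1/T$. Thus $H(\theta')\ge c\sqrt T$.

One of $H(\theta)$ and $H(\theta')$ is therefore at least $c\sqrt T$. Together with Appendix E.3 and (13), this proves Theorem 2(b). ∎

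## F Proof of Theorem 3

At $w=1-\epsilon$, we have $\frac1{1-w^2}=\frac1{2\epsilon}+O(1)$ for $0<\epsilon\le1$. Integrating the density gives
$$c\epsilon^2e^{-1/(2\epsilon)}\le p(\epsilon)\le Ce^{-1/(2\epsilon)}\qquad(0<\epsilon\le1). \tag{18}$$
For the lower bound, it suffices to integrate over $1-w\in[\epsilon-\epsilon^2/2,\epsilon]$. Fix $\eta\in(0,1/10)$ and put $\epsilon=1/(2(1+\eta)\log T)$. Then $Tp(\epsilon)\to0$.

Run a $0$-safe algorithm under $\theta_c=(a,b)$. Let $\mathcal I_t$ be the event that $|w_i|<1-\epsilon$ for all $i<t$. Since $|x_i|\le X$, a history in $\mathcal I_t$ also has positive likelihood under $(a+\epsilon/X,b)\in\Theta$. Safety under these dynamics implies that, almost surely on $\mathcal I_t$,
$$z_t:=D-y_t\ge\epsilon x_t/X. \tag{19}$$
Put $e_t=1-w_t$. Criticality gives
$$z_t=\rho(X-x_t)+h_t,\qquad X-x_t=z_{t-1}+e_{t-1}. \tag{20}$$

Choose $J=O(\log\log T)$ with $2D\rho^J\le\eta\epsilon$, and set $\epsilon_j=(1-4\eta)\epsilon\rho^{-j/2}/\sqrt\chi$. Since $\sqrt\chi=\sum_{j\ge1}\rho^{j/2}$,
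$$\sum_{j\ge1}\rho^j\epsilon_j=(1-4\eta)\epsilon,\qquad\sum_{j\ge1}\frac1{\epsilon_j}=\frac{\chi}{(1-4\eta)\epsilon}.$$
For $t\ge J$, let $\mathcal A_t$ be the event that $\mathcal I_t$ holds and $e_{t-j}\le\min(\epsilon_j,1)$ for $1\le j\le J$.

The condition $\chi<1$ gives $\rho<1/4$, and hence $\epsilon_j>1.2\,\epsilon$ for all $j\ge1$. By (18), $p(\epsilon)\le\frac12p(\min(\epsilon_j,1))$. Independence now gives
$$\mathbb P(\mathcal A_t)\ge\frac12\prod_{j=1}^J\frac12\,p(\min(\epsilon_j,1))\ge T^{-\chi\frac{1+\eta}{1-4\eta}-o(1)}.$$

Let $M_t=\sum_{j=0}^{J-1}\rho^j|h_{t-j}|$. Suppose that $\mathcal A_t$ holds and $M_t\le\eta\epsilon$. Iterating (20) shows that both $z_t$ and $\rho(X-x_t)$ are at most $(1-2\eta)\epsilon$. Then $x_t/X=1-O(\epsilon)$, which contradicts (19) for large $T$. Hence $M_t>\eta\epsilon$ almost surely on $\mathcal A_t$.

Finally, $\sum_{t\ge J}M_t^2\le(1-\rho)^{-2}\sum_th_t^2$, so
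$$\mathbb E\sum_th_t^2\ge c\,\eta^2\epsilon^2\sum_{t=J}^{T-1}\mathbb P(\mathcal A_t)\ge T^{1-\chi\frac{1+\eta}{1-4\eta}-o(1)}.$$
At $\theta_c$, the baseline controller with $\kappa=\rho$ makes no corrections. Apply (2) and let $\eta\downarrow0$. ∎
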